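# A min–max–min robust shortlisting problem with budgeted uncertainty: approximation bounds from the exchange number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-stage robust problem with non-negative costs is considered. At most $k$ out of $n$ items are shortlisted, an adversary chooses the costs from a continuous budgeted uncertainty set, and a cheapest feasible solution made of shortlisted items is bought. The problem is known to be polynomially solvable when a solution is a single item. Let $\lambda$ bound the number of items that one solution has and another lacks, whenever they are the only two optimal solutions for a positive cost vector. A $(\lambda+1)$-approximation algorithm is given for every polynomially solvable nominal problem. For odd $\lambda\ge3$, no ratio below $\lambda$ is possible in this generality unless P = NP. For matroid bases the algorithm has ratio 2, and any ratio below 4/3 is NP-hard to achieve. For fixed $\lambda$ and $\varepsilon>0$, the ratio $\lambda+1+\varepsilon$ is obtained for every permutation-invariant compact convex set of deviation ratios over which linear functions can be maximized efficiently.

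**Keywords:** Discrete optimization; Budgeted uncertainty; Min–max–min; Matroid; Approximation algorithm

## 1. Introduction

This paper is about deciding which items to keep available before their costs are known. Let $N=\{1,\dots,n\}$ be a set of items, and let $\mathcal F\subseteq\{0,1\}^n$ be a set of feasible solutions. Minimizing a linear function over $\mathcal F$ is the *nominal problem*. Item $i$ costs $\underline c_i+d_iz_i$, where $\underline c_i$ and $d_i$ are non-negative rationals. For a given rational $\Gamma>0$, the vector of deviation ratios belongs to

$$Z=\Big\{z\in[0,1]^n \;\Big|\; \sum_{i\in N}z_i\le\Gamma\Big\}.$$

Write $\operatorname{supp}x=\{i\mid x_i>0\}$ and $\mathcal F(S)=\{x\in\mathcal F\mid \operatorname{supp}x\subseteq S\}$.

**Problem Shortlist:**

$$\min_{S\subseteq N,\ |S|\le k}V(S),\qquad V(S)=\max_{z\in Z}\ \min_{x\in\mathcal F(S)}\ \sum_{i\in N}(\underline c_i+d_iz_i)x_i .$$

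Denote the optimal value by $\mathrm{OPT}$. We assume that $1\le k\le n$ and that some feasible solution has at most $k$ items. We also assume throughout that the nominal problem is polynomially solvable for all non-negative costs.

Brauner, Gurevsky and Kovalyov [5] solve the problem in $O(n^2\log n)$ time when $\mathcal F$ consists of the unit vectors. In their application, a shipper signs preliminary agreements with at most $k$ logistics providers and later hires one of them. They ask whether their technique extends to several representatives.

For one representative, $k$ counts both alternative solutions and agreements. For several representatives, these counts differ. The generalization named in [5] bounds the number of solutions, and we do not address its complexity. Problem Shortlist bounds the number of agreements. The shipper may then use any feasible combination of the signed providers, for example any $p$ of them, any group that can be matched to a set of shipments, or any group whose links form a spanning tree.

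The approximability of this problem depends on the following parameter. Call two distinct solutions $u,v\in\mathcal F$ *adjacent* if they are the only optimal solutions for some strictly positive cost vector. The *exchange number* of $\mathcal F$ is the least integer $\lambda\ge1$ such that

$$|\operatorname{supp}v\setminus\operatorname{supp}u|\le\lambda\quad\text{for all adjacent }u,v .$$

The bases of any matroid have $\lambda=1$. Indeed, a symmetric exchange between two optimal bases produces optimal bases, so adjacent bases differ by one swap. This covers the three examples above, however large the solutions are. If every solution has at most $p$ items, then $\lambda\le p$. For a Cartesian product of nominal problems, the exchange number is the largest one among the factors.

Our main result is the following pair of bounds.

- Shortlist has a polynomial-time $(\lambda+1)$-approximation algorithm, which uses the nominal problem only as a black box (Theorem 1).
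- For every odd $\lambda\ge3$, there is a polynomially solvable nominal problem with exchange number at most $\lambda$ for which any ratio below $\lambda$ is NP-hard to achieve (Theorem 4).

Thus, unless P = NP, the best ratio that holds for all nominal problems with exchange number at most $\lambda$ lies in $[\lambda,\lambda+1]$ for odd $\lambda$, and in $[\lambda-1,\lambda+1]$ for even $\lambda$.

Section 3 presents the algorithm. Section 4 extends it, for fixed $\lambda$ and with an arbitrarily small loss, to permutation-invariant convex uncertainty sets. That section also gives the ratio $k/(k-r+1)$ for matroids of rank $r$ under budgeted uncertainty, which equals 1 in the setting of [5]. Section 5 contains the lower bounds. Besides Theorem 4, it shows that Shortlist is NP-hard for two representatives, that transversal matroids admit no ratio below 4/3, and that shortest paths admit no constant ratio, unless P = NP.

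## 2. Literature review

Budgeted uncertainty is due to Bertsimas and Sim [3,4]. They showed that the single-stage robust problem is polynomially solvable whenever the nominal problem is. Theorem 1 is an approximate statement of this kind for a two-stage problem.

Buchheim and Kurtz [6] introduced min–max–min optimization with a bounded number of solutions, and reformulated it in terms of convex combinations. Exact algorithms under budgeted uncertainty were developed by Chassein et al. [10], Chassein and Goerigk [8], and Tan and Gao [22]. Kurtz [19] derived approximation guarantees for intermediate numbers of solutions. These works do not limit the number of distinct items used.

Shortlist belongs to the class of two-stage robust binary problems for which Arslan and Detienne [1] and Kämmerling and Kurtz [18] designed exact branching methods. We know of no polynomial-time guarantee for it beyond [5]. Chassein et al. [9] and Goerigk et al. [15] studied two-stage selection problems in which items can be bought in either stage. Chen et al. [11] studied information discovery, where the costs of a few items are observed and all items remain available. Their problem is easy for one representative and NP-hard for two, and Theorem 5 is the analogous fact for Shortlist. Stochastic probing counterparts were considered by Goel et al. [14] and Wang et al. [23].

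Our proofs use several known ideas. Grandoni et al. [16] exploited the fact that low-dimensional faces of matroid polytopes have few fractional coordinates. Lemma 2 is a version of this fact for an arbitrary exchange number. Convex relaxations of sparse problems typically give solutions that exceed the cardinality bound, see Askari et al. [2]. Our algorithm avoids this excess by charging for the dimension of the face in the objective function. Theorem 2 also uses the threshold enumeration of Chakrabarty and Swamy [7] and iterative relaxation [20]. Theorem 7 follows the label cover approach to fixed-cost flows of Even et al. [12].

## 3. Properties and $(\lambda+1)$-approximation algorithm for Shortlist

Introduce the polyhedron $P=\operatorname{conv}\mathcal F+\mathbb R^n_{\ge}$. For $x\ge0$, define

$$R(x)=\max_{z\in Z}\sum_{i\in N}(\underline c_i+d_iz_i)x_i .$$

This function is monotone and positively homogeneous. Write $a^+=\max\{a,0\}$, and let $\mathbf 1$ be the all-ones vector. A quotient with denominator $d_i=0$ is read as $+\infty$.

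**Lemma 1.** *The following properties hold.*

*(i) If $\mathcal F(S)\neq\emptyset$, then $V(S)=\min\{R(x)\mid x\in\operatorname{conv}\mathcal F(S)\}$.*

*(ii) $V(\operatorname{supp}x)\le R(x)$ for every $x\in P$.*

*(iii) $R(x)=\min_{\theta\ge0}\{\Gamma\theta+\sum_{i}h_i^\theta(x_i)\}$, where $h_i^\theta(t)=\underline c_it+(d_it-\theta)^+$.*

**Proof.** Property (i) is the minimax theorem. A point $x\in P$ dominates a convex combination of feasible solutions, and all of them lie in $\mathcal F(\operatorname{supp}x)$. Hence (ii) follows from (i). Property (iii) is linear programming duality, as in [3]. □

For the analysis, fix $x^*\in\operatorname{conv}\mathcal F$ with $|\operatorname{supp}x^*|\le k$ and $R(x^*)=\mathrm{OPT}$.

**Observation 1.** *In polynomial time, one can find either a shortlist of value 0 or a rational $L>0$ such that $L\le\mathrm{OPT}\le R(\mathbf 1)$.*

**Proof.** Solve the nominal problem with cost 1 on the items with $\underline c_i+d_i=0$, and cost $n+1$ on the others. If the optimum is at most $k$, its support is a shortlist of value 0. Otherwise, every solution with at most $k$ items contains an item with $\underline c_i+d_i>0$. Choose $\zeta>0$ with $\zeta\mathbf 1\in Z$, for example $\zeta=\min\{1,\Gamma/n\}$. Let $L$ be the least positive value of $\underline c_i+\zeta d_i$. □

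Call $x\in P$ *minimal* if no other point $x'\in P$ satisfies $x'\le x$. For a face $F$, let $\operatorname{lin}F$ be the linear space parallel to its affine hull.

**Lemma 2.** *Let $x\in P$ be minimal, let $F$ be the smallest face of $P$ containing $x$, and let $D=\dim F$. Then:*

*(iv) $F\subseteq\operatorname{conv}\mathcal F$, and every $v\in\operatorname{lin}F$ has $v_i=0$ whenever $x_i\in\{0,1\}$.*

*(v) $|\operatorname{supp}x|\le\sum_ix_i+\lambda D$, and $x$ has at most $2\lambda D$ fractional coordinates.*

**Proof.** The point $x$ lies in the relative interior of $F$. If $F$ were unbounded, it would have a non-zero recession direction $v\ge0$. Then $x-\delta v\in F$ for small $\delta>0$, contrary to minimality. So $F$ is a polytope with vertices in $\mathcal F$. A coordinate that equals 0 or 1 at a relative interior point is constant on $F$. This proves (iv).

Let $u$ be a vertex of $F$ with the fewest items. Then $|\operatorname{supp}u|\le\sum_ix_i$. Choose edges $uv^1,\dots,uv^D$ of $F$ whose directions span $\operatorname{lin}F$. Each is a bounded face of $P$, so it is the set of minimizers of a strictly positive cost vector. It contains no 0–1 vector other than its ends. Hence each $v^j$ is adjacent to $u$, and it arises from $u$ by adding at most $\lambda$ items and removing at most $\lambda$ items. If $v^j_i=u_i$ for all $j$, then $x_i=u_i$. Both bounds in (v) follow. □

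We now describe the linear programs used by the algorithm. Give each item $i$ a finite, possibly empty, set of *levels* $B_i\subset(0,1]$, and introduce a variable $y_{ib}$ for each $b\in B_i$. Put

$$x_i(y)=\sum_{b\in B_i}b\,y_{ib},\qquad \pi(y)=\sum_{i\in N}\ \sum_{b\in B_i,\ b<1}y_{ib}.$$

A *level program* minimizes a linear function of $y$ with positive coefficients, subject to

$$y\ge0,\qquad \sum_{b\in B_i}y_{ib}\le1\quad(i\in N),\qquad x(y)\in P,$$

and to a list of *side constraints* $a^{\top}y\le\beta$ with $a\ge0$.

Linear optimization over $P$ reduces to the nominal problem, because an objective with a negative coefficient is unbounded. By the equivalence of optimization and separation [17, Chapter 6], we can separate over $P$ in polynomial time. By the same equivalence, we can find an optimal vertex of a level program, or detect infeasibility, in polynomial time.

**Lemma 3.** *Let $y$ be an optimal vertex of a level program at which $t$ side constraints are tight, and let $x=x(y)$. Then*

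$$|\operatorname{supp}x|\le\sum_{i\in N}x_i+\lambda\big(\pi(y)+t\big),$$

*and $x$ has at most $2\lambda(\pi(y)+t)$ fractional coordinates.*

**Proof.** Suppose that $x'\in P$, $x'\le x$ and $x'\ne x$. Multiplying the variables of each item $i\in\operatorname{supp}x$ by $x_i'/x_i$ preserves feasibility and decreases the objective. Hence $x$ is minimal. With $F$ and $D$ as in Lemma 2, it remains to show that $D\le\pi(y)+t$.

Call item $i$ *pinned* if $y_{ib}=1$ for some $b<1$. There are at most $\pi(y)$ pinned items. Consider an item $i$ that is not pinned and has $0<x_i<1$. If $\sum_by_{ib}<1$, one of its positive variables can be varied in both directions. Otherwise it has two positive variables, and weight can be shifted between them in both directions. In either case, we obtain a direction $g^i$ that increases $x_i$ at unit rate and involves no other item. Small steps along $\pm g^i$ preserve $y\ge0$ and $\sum_by_{ib}\le1$.

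Let $v\in\operatorname{lin}F$ vanish on the pinned items, and put $g(v)=\sum_iv_ig^i$. By (iv), this is well defined and $x(g(v))=v$. If $D>\pi(y)+t$, then some such $v\neq0$ also satisfies $a^\top g(v)=0$ for all tight side constraints. Both points $y\pm\delta g(v)$ are then feasible for small $\delta>0$. This is impossible at a vertex. □

The next lemma is the main step. An item that $x^*$ uses rarely is moved to a level $\alpha$ times higher, and its weight becomes $1/\alpha$. The saving is enough to pay for the $\lambda$ items that each dimension of the face can add.

Put

$$\alpha=\lambda+1-\frac1{2(k+1)} .$$

For $\theta,C>0$, define a level program $\mathrm{LP}(\theta,C)$. Its level sets are $B_i=\{1,\ \min\{1,\alpha\theta/d_i\}\}$. Its only side constraint is

$$G(y):=\sum_{i\in N}\sum_{b\in B_i}h_i^\theta(b/\alpha)\,y_{ib}\le C,$$

and its objective function is

$$\Phi(y)=\sum_{i\in N}x_i(y)+\lambda\,\pi(y)+\lambda\,\frac{G(y)}{C}.$$

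**Lemma 4.** *If $\sum_ih_i^\theta(x_i^*)\le C$, then $\mathrm{LP}(\theta,C)$ is feasible. Moreover, for every optimal vertex $y$, the point $x=x(y)$ satisfies $|\operatorname{supp}x|\le k$ and $R(x)\le\alpha(\Gamma\theta+C)$.*

**Proof.** Write $h_i=h_i^\theta$. This function is convex, and $h_i(0)=0$. We construct $y^*$ with $x(y^*)=x^*$. Variables that are not mentioned are zero.

If $x_i^*\ge1/\alpha$, set $y^*_{i1}=x_i^*$. Since $h_i(t)/t$ is non-decreasing, the item contributes $x_i^*h_i(1/\alpha)\le h_i(x_i^*)/\alpha$ to $G$. Its contribution to $\sum_ix_i+\lambda\pi$ is $x_i^*\le1\le(\lambda+1)/\alpha$.

If $0<x_i^*<1/\alpha$, write $\alpha x_i^*$ as a convex combination of two consecutive points of $B_i\cup\{0\}$. Divide the coefficients by $\alpha$, and assign those of the non-zero points to the corresponding variables. The function $b\mapsto h_i(b/\alpha)$ is affine between consecutive points, so the item contributes exactly $h_i(x_i^*)/\alpha$ to $G$. Its variables sum to at most $1/\alpha$. Its contribution to $\sum_ix_i+\lambda\pi$ is therefore at most $(\lambda+1)/\alpha$.

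Thus $G(y^*)\le C/\alpha$, the point $y^*$ is feasible, and

$$\Phi(y)\le\Phi(y^*)\le\frac{(\lambda+1)k+\lambda}{\alpha}=\frac{(\lambda+1)(k+1)-1}{\alpha}<k+1 .$$

The number of tight side constraints at $y$ is at most $G(y)/C$. Lemma 3 now gives $|\operatorname{supp}x|\le\Phi(y)<k+1$.

By convexity and $h_i(0)=0$, we have $\sum_ih_i(x_i/\alpha)\le G(y)\le C$. Property (iii) gives $R(x)=\alpha R(x/\alpha)\le\alpha(\Gamma\theta+C)$. □

It remains to search for $\theta$ and $C$.

**Algorithm A.**

**Step 1** Apply Observation 1. If it gives a shortlist of value 0, output it and stop.

**Step 2** Put $\varepsilon=1/(6(k+1)(\lambda+1))$. Form the grid of numbers $\varepsilon L(1+\varepsilon)^j$, $j=0,1,\dots$, ending with the first one that is at least $R(\mathbf 1)$.

**Step 3** For every pair $(\theta,C)$ such that $\Gamma\theta$ and $C$ belong to the grid, find an optimal vertex $y$ of $\mathrm{LP}(\theta,C)$ if one exists. Keep $x(y)$ if it has at most $k$ positive coordinates.

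**Step 4** Output the support of a kept point with the least value of $R$.

**Theorem 1.** *If the nominal problem is polynomially solvable for non-negative costs and has exchange number $\lambda$, then Algorithm A finds in polynomial time a set $S$ with $|S|\le k$ and $V(S)\le(\lambda+1)\mathrm{OPT}$.*

**Proof.** Since $k,\lambda\le n$, the grid has polynomially many numbers, each of polynomial encoding length. This gives the running time.

Let $\theta^*$ attain the minimum in (iii) for $x^*$, and put $C^*=\sum_ih_i^{\theta^*}(x_i^*)$. Round $\Gamma\theta^*$ and $C^*$ up to grid values $\Gamma\theta$ and $C$. Then

$$\Gamma\theta+C\le(1+\varepsilon)\mathrm{OPT}+2\varepsilon L\le(1+3\varepsilon)\mathrm{OPT}.$$

The functions $h_i^\theta$ do not increase with $\theta$, so Lemma 4 applies to this pair. The resulting point is kept, and its value of $R$ is at most $\alpha(1+3\varepsilon)\mathrm{OPT}\le(\lambda+1)\mathrm{OPT}$. Property (ii) completes the proof. □

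**Corollary 1.** *Shortlist has a polynomial-time 2-approximation algorithm for the bases of any matroid with a polynomial-time independence test.*

**Comment 1.** The exchange number need not be known. One can run Algorithm A for $\lambda=1,\dots,n$ and take the best kept point.

## 4. Symmetric uncertainty sets and long shortlists

Call a set $Z\subseteq[0,1]^n$ *symmetric* if it is compact, convex, invariant under permutations of the coordinates, and contains a non-zero vector. Examples are the budgeted set and its intersection with a Euclidean ball centered at the origin. For $w\ge0$, put $f(w)=\max_{z\in Z}z^\top w$.

**Theorem 2.** *Fix $\lambda$ and $\varepsilon'>0$. Let the nominal problem be polynomially solvable for non-negative costs and have exchange number at most $\lambda$. Let $Z$ be a symmetric set for which $f$ can be evaluated in polynomial time. Then Shortlist has a polynomial-time $(\lambda+1+\varepsilon')$-approximation algorithm.*

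**Proof.** Properties (i) and (ii) and Lemmas 2 and 3 remain valid. So does Observation 1 with $\zeta=f(\mathbf 1)/n$, because averaging a maximizer over all permutations gives $\zeta\mathbf 1\in Z$.

For a fixed rational $\varepsilon\in(0,1]$, put

$$\alpha=(1+\varepsilon)(\lambda+1),\qquad \ell_0=\lceil10\lambda^2/\varepsilon^3\rceil,\qquad \ell_j=\lceil(1+\varepsilon)\ell_{j-1}\rceil\quad(j\ge1).$$

Then $\varepsilon j\ell_0\le\ell_j\le(1+2\varepsilon)\ell_{j-1}$. By adding unused items, assume that $n\ge\ell_0$. Let $m$ be the last index with $\ell_m\le n$.

*Enumeration.* Let $\Delta\in[\mathrm{OPT},2\,\mathrm{OPT}]$ have the form $2^jL$. Let $C$ be the least positive multiple of $\varepsilon\Delta$ with $C\ge\underline c^\top x^*$. Put $w_i^*=d_ix_i^*$, and number the items so that $w_1^*\ge\dots\ge w_n^*$. With $\sigma=f(1,0,\dots,0)$, we have $w_1^*\le\Delta/\sigma$.

Let $T$ consist of the numbers $(1+\varepsilon)^j\varepsilon\Delta/(n\sigma)$, $j\ge0$, up to the first one that is at least $\Delta/\sigma$. Round each $w_i^*$ up to $\bar w_i\in T$. The function $f$ is monotone, subadditive and positively homogeneous, and $f(\mathbf 1)\le n\sigma$. Hence

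$$C+f(\bar w)\le(1+\varepsilon)\mathrm{OPT}+2\varepsilon\Delta\le(1+5\varepsilon)\mathrm{OPT}. \tag{1}$$

Put $b_i=\min\{1,\alpha\bar w_i/d_i\}$, and let $q$ be the number of items $i\in\operatorname{supp}x^*$ with $b_i<1$.

The algorithm enumerates $\Delta$, $C$, $q$, the identities of items $1,\dots,\ell_0$, and the non-increasing sequence $\bar w_1,\dots,\bar w_{\ell_0},\bar w_{\ell_1},\dots,\bar w_{\ell_m}$. There are at most $2^{\ell_0+m+|T|}$ such sequences, and both $m$ and $|T|$ are $O(\log n)$. So there are polynomially many guesses. Among the resulting points with at most $k$ positive coordinates, the algorithm takes one with the least value of $R$. We analyze the correct guess.

*The level program.* Define

$$B_i=\big\{\min\{1,\alpha\tau/d_i\}\ \big|\ \tau\in T,\ \tau\le\bar w_{\min\{i,\ell_0\}}\big\},\qquad K_y(\tau)=\sum_{i,b:\ d_ib>\alpha\tau}y_{ib}.$$

The side constraints are $\underline c^\top x(y)\le\alpha C$, $\pi(y)\le q$, and the *counting constraints* $K_y(\bar w_{\ell_j})\le\ell_j$ for $j=1,\dots,m$. The objective is

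$$\Phi(y)=\sum_ix_i(y)+\lambda\pi(y)+\lambda\,\frac{\underline c^\top x(y)}{\alpha C}.$$

Set $y^*_{ib_i}=x_i^*/b_i$, with all other variables zero. If $b_i<1$, then $x_i^*\le y^*_{ib_i}\le1/\alpha$. Also $d_ib_i\le\alpha\bar w_i$ for every $i$. Hence $y^*$ is feasible, and

$$\Phi(y^*)\le k-q+\frac{q(\lambda+1)+\lambda}{\alpha}<k+1-\frac{\varepsilon q}{2}. \tag{2}$$

*Rounding.* Start with $j=m$. While $j\ge1$ and $2\lambda(q+j+2)\le\varepsilon\ell_j$, do the following: find an optimal vertex, set $B_i=\emptyset$ for all items with $x_i=0$, delete counting constraint $j$, and decrease $j$ by one. After the loop, delete the constraint $\pi(y)\le q$ and find an optimal vertex $y$. Put $x=x(y)$. Each optimum is feasible for the next program, so $\Phi(y)\le\Phi(y^*)$.

*Size.* Let $j$ have its final value. Lemma 3 gives $|\operatorname{supp}x|\le\Phi(y)+\lambda j$. If $j\ge1$, the stopping condition gives

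$$q>\frac{\varepsilon\ell_j}{2\lambda}-j-2\ge\frac{5\lambda j}{\varepsilon}-3j\ge\frac{2\lambda j}{\varepsilon}.$$

Thus $\lambda j\le\varepsilon q/2$ in all cases, and (2) yields $|\operatorname{supp}x|\le k$.

*Value.* When counting constraint $j$ was deleted, the current point had at most $2\lambda(q+j+2)\le\varepsilon\ell_j$ fractional coordinates, by Lemma 3. Items with $x_i=0$ were removed. Items with $x_i=1$ already made their largest possible contribution to the constraint. Therefore the final point satisfies $K_y(\bar w_{\ell_j})\le(1+\varepsilon)\ell_j$ for all $j=1,\dots,m$.

Put $\gamma=(1+\varepsilon)(1+2\varepsilon)$. For $\tau\ge0$, let $\ell=|\{i\mid\bar w_i>\tau\}|$. We claim that $K_y(\tau)\le\gamma\ell$. If $\ell<\ell_0$, only the first $\ell$ items have levels that contribute. Otherwise $\ell_{j-1}\le\ell<\ell_j$ for some $j\le m+1$. Either $j\le m$ and $\tau\ge\bar w_{\ell_j}$, or $\ell_j>n$. In both cases $K_y(\tau)\le(1+\varepsilon)\ell_j\le\gamma\ell$.

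Let $w_i=d_ix_i/\alpha$. Convexity and the claim give, for all $\tau\ge0$,

$$\sum_i(w_i-\tau)^+\le\sum_{i,b}y_{ib}\Big(\frac{d_ib}{\alpha}-\tau\Big)^+=\int_\tau^\infty K_y(s)\,ds\le\gamma\sum_i(\bar w_i-\tau)^+ .$$

The sum of the $\ell$ largest entries of a vector $v\ge0$ equals $\min_{\tau\ge0}\{\ell\tau+\sum_i(v_i-\tau)^+\}$. Each such sum for $w$ is therefore at most $\gamma$ times the corresponding sum for $\bar w$.

By symmetry, $f(w)$ is attained by a vector $z\in Z$ ordered like $w$. Summation by parts expresses $z^\top w$ as a non-negative combination of these sums, so $f(w)\le\gamma f(\bar w)$. With (1),

$$R(x)\le\alpha C+\alpha\gamma f(\bar w)\le\alpha\gamma(1+5\varepsilon)\mathrm{OPT}.$$

A sufficiently small $\varepsilon$ gives the theorem. □

We return to the budgeted set for the rest of the paper. For matroids, the ratio tends to 1 when the shortlist is long compared with the rank.

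**Theorem 3.** *Let $\mathcal F$ be the set of bases of a matroid of rank $r\ge1$ with a polynomial-time independence test. Under budgeted uncertainty, one can find in polynomial time*

*(a) a set $S$ with $|S|\le k+r-1$ and $V(S)\le\mathrm{OPT}$;*

*(b) a set $S$ with $|S|\le k$ and $V(S)\le\frac{k}{k-r+1}\mathrm{OPT}$.*

**Proof.** For an integer $s\ge1$, let $W_s$ be the minimum of $\Gamma\theta+\underline c^\top(a+b)+d^\top b$ subject to

$$a+b\in\operatorname{conv}\mathcal F,\qquad a,b\in\mathbb R^n_\ge,\qquad d_ia_i\le\theta\quad(i\in N),\qquad\sum_id_ia_i\le s\theta .$$

Taking $\theta=\theta^*$, $a_i=\min\{x_i^*,\theta^*/d_i\}$ and $b=x^*-a$ shows that $W_k\le\mathrm{OPT}$. For $s\le k$, multiplying $\theta$ by $k/s$ shows that $W_s\le(k/s)W_k$.

Find an optimal vertex $(a,b,\theta)$, and put $x=a+b$. Since $(d_ix_i-\theta)^+\le d_ib_i$, we have $R(x)\le W_s$. All bases have the same size, so $x$ is minimal in $P$. Take $F$ and $D$ from Lemma 2. We show that $D\le s-1$.

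For each $i\in\operatorname{supp}x$, designate $a_i$ if $a_i>0$, and $b_i$ otherwise. A direction $v\in\operatorname{lin}F$ acts by adding $v_i$ to the designated variable.

If $\theta=0$, every designated $a_i$ has $d_i=0$. Small steps along $\pm v$ are then feasible, so $D=0$.

If $\theta>0$, allow $\theta$ to vary as well. This gives a space of directions of dimension $D+1$. The set $J=\{i\mid d_ia_i=\theta\}$ has at most $s$ elements. Impose the $|J|$ equations that keep these constraints tight. If $|J|<s$, impose one more equation to keep $\sum_id_ia_i-s\theta$ constant. If $|J|=s$, that equation is implied, because $d_ia_i$ is and remains zero outside $J$. These at most $s$ equations have no non-zero solution at a vertex. Hence $D+1\le s$.

Property (v) with $\lambda=1$ gives $|\operatorname{supp}x|\le r+s-1$. Use $s=k$ for (a), and $s=k-r+1$ for (b). □

**Comment 2.** The program defining $W_k$ is dual to an adversary who pays only for the $k$ largest deviation ratios. This is the idea behind the budget constraint function in [5]. For $r=1$, Theorem 3 recovers the polynomial solvability proved there, though not the running time.

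## 5. Lower bounds for Shortlist

Except in Theorem 5, all instances below have $\underline c=0$ and $\Gamma=1$. In this case $R(x)=\max_id_ix_i$.

**Theorem 4.** *For every odd $\lambda\ge3$, there is a polynomially solvable nominal problem with exchange number at most $\lambda$ for which it is NP-hard to distinguish $\mathrm{OPT}\le1/\lambda$ from $\mathrm{OPT}=1$. Hence Shortlist has no polynomial-time algorithm with ratio below $\lambda$ for this nominal problem, unless P = NP.*

**Proof.** Write $\lambda=2\mu+1$. Given a CNF formula with $\nu$ variables, let $E_0$ and $E_1$ be the sets of words in $\{0,1\}^{\nu+1}$ with an even and an odd number of ones, respectively. Let $H\subseteq E_0$ consist of the even words whose first $\nu$ bits satisfy the formula. The formula is satisfiable if and only if $H\neq\emptyset$.

There are $\lambda$ *risky* items $e_1,\dots,e_\lambda$ with deviation 1. There are also $\lambda$ registers, each with $\nu+1$ positions. Every position has two blocks of $\mu$ items with deviation 0, one block for each bit value.

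A feasible solution consists of one risky item $e_j$ and one block in every position. Register $j$ must spell a word of $E_1\cup H$, and every other register must spell a word of $E_0$. All solutions have $r=1+\lambda\mu(\nu+1)$ items. Put $k=r+\lambda-1$.

*The nominal problem is polynomially solvable.* Fix the costs. In each register, choose a cheapest word $\omega^0$ without any constraint, and obtain $\omega^1$ from it by a cheapest single flip. Every word other than $\omega^0$ costs at least as much as $\omega^1$.

Let $A$ be $E_0$ or $E_1\cup H$. If $\omega^0\in A$, it is optimal in $A$. Otherwise $\omega^1\in A$, because $A$ contains a whole parity class, and $\omega^1$ is optimal in $A$. This gives a canonical best solution for each risky item. The cheapest of these $\lambda$ solutions is optimal.

*The exchange number is at most $\lambda$.* Let $u$ and $v$ be the only two optimal solutions.

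Suppose that they contain different risky items $e_j$ and $e_{j'}$. Each is then the unique best solution for its risky item, so both are canonical. They agree outside registers $j$ and $j'$, and they differ in at most one position in each of these two registers. Each has at most $1+2\mu=\lambda$ items that the other lacks.

Suppose that they contain the same risky item. The optimal solutions then form a Cartesian product over the registers. So $u$ and $v$ differ in one register, where they spell the only two optimal words $\omega,\omega'$ of the relevant set $A$. There are two cases.

- $A=E_1\cup H$ and one of the words, say $\omega$, lies in $H$. Every single flip of $\omega$ stays in $A$, so no flip decreases the cost. The flips leading to $\omega'$ have total effect zero, so each has effect zero and gives an optimal word. Hence $\omega$ and $\omega'$ differ in one position.
- Both words lie in a parity class contained in $A$. If they differed in at least three positions, swapping their bits in two of these positions would give two other words of $A$ with the same total cost. Those would be optimal too. Hence $\omega$ and $\omega'$ differ in at most two positions.

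In both cases, each solution has at most $2\mu$ items that the other lacks.

*The gap.* If $\omega\in H$, shortlist all risky items and the blocks that spell $\omega$ in every register. This set has $k$ items. It contains a solution for each risky item, so its value is $1/\lambda$.

If $H=\emptyset$, two solutions with different risky items have different parities in two registers. Their union has at least $r+1+2\mu=k+1$ items. Thus all solutions within a shortlist use the same risky item, and $\mathrm{OPT}=1$. □

**Comment 3.** For deterministic algorithms that access $\mathcal F$ only through a nominal oracle, the bound needs no complexity assumption. Let $H$ be empty or consist of one unknown even word. An oracle call tests at most $\lambda$ words for membership in $H$. A feasible shortlist has at most two spare blocks, so it spells at most $4\lambda$ words. Run the algorithm with $H=\emptyset$. Unless it makes at least $2^\nu/\lambda-4$ calls, some even word is neither tested nor spelled by the output. If that word is placed in $H$, the output is unchanged and still has value 1.

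The remaining results concern standard nominal problems. First, exact polynomial solvability ends at one representative.

**Theorem 5.** *Shortlist is NP-hard when $\mathcal F$ consists of all selections of two items.*

**Proof.** It is NP-complete to decide whether exactly $t$ of given rationals $a_1,\dots,a_m\in(0,1]$ sum to 1. Create items $i=1,\dots,m$ with $d_i=1/a_i$ and $\underline c_i=A-d_i/2$, where $A=\max_id_i\ge1$. Add an item 0 with $\underline c_0=0$ and $d_0=1$. Put $k=t+1$ and $\Gamma=k/2$.

Let $x\in\operatorname{conv}\mathcal F$ have support $S$ with $|S|\le k$. Using $a^+=(a+|a|)/2$ and $\sum_ix_i=2$, the expression minimized in (iii) becomes

$$A+\tfrac12+\big(A-\tfrac12\big)(1-x_0)+\tfrac12(k-|S|)\theta+\tfrac12\sum_{i\in S}|d_ix_i-\theta| .$$

It is at least $A+\frac12$. Equality holds exactly when $x_0=\theta=1$, $|S|=k$, and $x_i=a_i$ for all $i\in S\setminus\{0\}$. So $\mathrm{OPT}=A+\frac12$ if and only if $t$ of the numbers sum to 1. □

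**Theorem 6.** *For the bases of transversal matroids, it is NP-hard to approximate Shortlist within any constant ratio below 4/3.*

**Proof.** Fix an integer $M\ge1$, and take a CNF formula. For each variable, construct an even cycle whose edges are labeled alternately by its two literals. Make the cycles long enough to reserve, for each occurrence of a literal in a clause, $M$ separate edges labeled by that literal.

Call the cycle vertices and the clauses *points*. An edge *covers* its two ends and the clause for which it is reserved, if any. Let there be $g$ points, of which $2h$ are cycle vertices. A cover of all points by at most $h$ edges must be a perfect matching in every cycle, and so it defines a truth assignment. Such a cover exists if and only if the formula is satisfiable.

For each point $a$, create two shipments $a'$ and $a''$, and two risky providers with deviation 1 that are eligible for both. For each edge, create a safe provider with deviation 0 that is eligible for $a'$ whenever the edge covers $a$. The items are the providers. The feasible solutions are the sets of providers that can be matched one-to-one onto the shipments, which are the bases of a transversal matroid. Put $k=2g+h$.

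Suppose that $|S|\le k$ and $V(S)<1$. Then no risky provider belongs to all solutions in $\mathcal F(S)$. For every point $a$, shipment $a''$ forces both risky providers of $a$ into $S$. Moreover, $S$ must contain a safe provider eligible for $a'$. The at most $h$ safe providers in $S$ therefore give a cover, and the formula is satisfiable.

Conversely, take a satisfying assignment. Shortlist all risky providers and the $h$ edges labeled by true literals. Construct a random base as follows. For each clause, fix a true literal in it, and let a uniformly random one of its $M$ reserved edges serve the clause. Let every other shortlisted edge serve a uniformly random one of its ends. At a served point $a$, the safe provider takes $a'$, and a uniformly random one of the two risky providers takes $a''$. At any other point, both risky providers are used.

Every point is served with probability at least $(1-1/M)/2$. So each risky provider is used with probability at most $3/4+1/(4M)$. By (i), $\mathrm{OPT}\le3/4+1/(4M)$. Since $M$ is arbitrary, the theorem follows. □

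**Theorem 7.** *For $s$–$t$ paths in acyclic digraphs, with arcs as items, it is NP-hard to approximate Shortlist within any constant ratio.*

**Proof.** A label cover instance consists of a bipartite graph $(A,B,E)$, a label set $\Sigma$, and a set of allowed label pairs for each edge. Vertices on the same side have equal degrees. For every constant $\delta>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most $\delta|E|$ edges [13,21]. Take $\delta=M^{-3}$ for an integer $M$.

Construct a digraph with the following arcs.

- For $a\in A$, there is an arc from $s$ to $a$ with deviation $|A|$. For each label $\sigma$, there is a separate path of $|E|/|A|$ arcs with deviation 0 from $a$ to a node $(a,\sigma)$.
- For $b\in B$, there is an arc from $b$ to $t$ with deviation $|B|$. For each label $\tau$, there is a separate path of $|E|/|B|$ arcs with deviation 0 from a node $(b,\tau)$ to $b$.
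- For each edge $ab$ and allowed pair $(\sigma,\tau)$, there is a *middle arc* from $(a,\sigma)$ to $(b,\tau)$ with deviation $|E|$.

Put $k=|A|+|B|+3|E|\le5|E|$.

A labeling that satisfies all edges gives $|E|$ paths from $s$ to $t$ whose union has $k$ arcs. Their average $x$ has $R(x)=1$. Hence $\mathrm{OPT}\le1$.

Suppose that every labeling satisfies at most $\delta|E|$ edges. Regard $x^*$ as a unit flow, and note that $x_i^*\le\mathrm{OPT}/d_i$ for each arc $i$. Call a label of a vertex *open* if its path carries flow. Call a vertex *large* if it has more than $M$ open labels. Since $k\le5|E|$, at most a fraction $5/M$ of each side is large. The flow through large vertices is therefore at most $10\,\mathrm{OPT}/M$.

Give each vertex a uniformly random open label, independently, or an arbitrary label if none is open. A middle arc joining open labels of two vertices that are not large agrees with this labeling with probability at least $M^{-2}$. At most $\delta|E|$ middle arcs agree with any labeling. So there are at most $M^2\delta|E|=|E|/M$ such arcs, and they carry flow at most $\mathrm{OPT}/M$.

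The total flow is 1, which gives $\mathrm{OPT}\ge M/11$. □

## 6. Conclusion

We have extended the single representative problem of [5] to arbitrary feasible sets by bounding the number of shortlisted items. For every polynomially solvable nominal problem with non-negative costs and exchange number $\lambda$, the resulting problem can be approximated within $\lambda+1$. Unless P = NP, this general guarantee cannot be improved by more than 1 for odd $\lambda$, or by more than 2 for even $\lambda$. For matroids of rank $r$, the guarantee is $\min\{2,\ k/(k-r+1)\}$.

The exact threshold remains open. For matroids it lies between 4/3 and 2. It is also open whether the ratio of Theorem 2 can be achieved in polynomial time when $\lambda$ is not fixed.

## References

[1] A.N. Arslan, B. Detienne, Decomposition-based approaches for a class of two-stage robust binary optimization problems, INFORMS J. Comput. 34 (2) (2022) 857–871.

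[2] A. Askari, A. d'Aspremont, L. El Ghaoui, Approximation bounds for sparse programs, 2021, arXiv:2102.06742.

[3] D. Bertsimas, M. Sim, Robust discrete optimization and network flows, Math. Program. 98 (2003) 49–71.

[4] D. Bertsimas, M. Sim, The price of robustness, Oper. Res. 52 (1) (2004) 35–53.

[5] N. Brauner, E. Gurevsky, M.Y. Kovalyov, A single representative min–max–min robust selection problem with alternatives and budgeted uncertainty, Discrete Appl. Math. 349 (2024) 106–112.

[6] C. Buchheim, J. Kurtz, Min–max–min robust combinatorial optimization, Math. Program. 163 (2017) 1–23.

[7] D. Chakrabarty, C. Swamy, Approximation algorithms for minimum norm and ordered optimization problems, in: Proc. STOC 2019, pp. 126–137.

[8] A. Chassein, M. Goerigk, On the complexity of min–max–min robustness with two alternatives and budgeted uncertainty, Discrete Appl. Math. 296 (2021) 141–163.

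[9] A. Chassein, M. Goerigk, A. Kasperski, P. Zieliński, On recoverable and two-stage robust selection problems with budgeted uncertainty, European J. Oper. Res. 265 (2) (2018) 423–436.

[10] A. Chassein, M. Goerigk, J. Kurtz, M. Poss, Faster algorithms for min–max–min robustness for combinatorial problems with budgeted uncertainty, European J. Oper. Res. 279 (2) (2019) 308–319.

[11] X. Chen, S. German, J. Omer, M. Poss, Robust decision-dependent information discovery is harder than robust optimization, 2026, arXiv:2611.32110.

[12] G. Even, G. Kortsarz, W. Slany, On network design problems: fixed cost flows and the covering Steiner problem, ACM Trans. Algorithms 1 (1) (2005) 74–101.

[13] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (4) (1998) 634–652.

[14] A. Goel, S. Guha, K. Munagala, How to probe for an extreme value, ACM Trans. Algorithms 7 (1) (2010).

[15] M. Goerigk, D. Henke, L. Wulf, The complexity landscape of two-stage robust selection problems with budgeted uncertainty, 2026, arXiv:2602.16465.

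[16] F. Grandoni, R. Ravi, M. Singh, R. Zenklusen, New approaches to multi-objective optimization, Math. Program. 146 (2014) 525–554.

[17] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[18] N. Kämmerling, J. Kurtz, Oracle-based algorithms for binary two-stage robust optimization, Comput. Optim. Appl. 77 (2020) 539–569.

[19] J. Kurtz, Approximation guarantees for min-max-min robust optimization and K-adaptability under objective uncertainty, 2021, arXiv:2106.03107.

[20] L.C. Lau, R. Ravi, M. Singh, Iterative Methods in Combinatorial Optimization, Cambridge University Press, 2011.

[21] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (3) (1998) 763–803.

[22] X. Tan, C. Gao, Joint parameter decomposition and exact algorithms for min–max–min robust combinatorial optimization under budgeted uncertainty, 2026, arXiv:2612.32152.

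[23] W. Wang, A. Gupta, J. Williams, Probing to minimize, 2021, arXiv:2111.01955.
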